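# Connections as policy: when can an edge intervention be carried out?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic interventions on connections are specified one neighborhood at a time, whereas a policy produces a single network. We ask when the edge intervention of Chen, Hu and Jiang (2026) can be realized by one random network. Whenever it cannot, its estimand exceeds the average outcome of every possible network for some potential outcomes. Realizability for all neighborhoods at three nonzero intervention levels forces the edges to be pairwise independent. For neighborhoods of a common size and a latent type model with connection probabilities $W$, the intervention at level $\lambda$ is always realizable if and only if $\log\{1+(e^\lambda-1)W\}$ is conditionally positive semidefinite. With two homophilous communities, adding edges is therefore realizable, while removing them can yield an estimand near one although every network has an average outcome near zero. Finally, we prove that no other choice of tilt removes the difficulty. A realizable rule that uses only the distribution within each neighborhood, and has an overlap constant free of the network model, must leave that distribution unchanged.

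**Keywords:** interference; marginal problem; overlap; random graph model; stochastic intervention

## 1 Introduction

Causal estimands under interference are increasingly defined through stochastic interventions, which replace a fixed assignment by a distribution over assignments (e.g., Hudgens and Halloran, 2008; Kennedy, 2019; Papadogeorgou et al., 2019). Much of their appeal is that they can be read as policies. Chen, Hu and Jiang (2026) bring this approach to treatments that are the edges of a network. Each unit has a neighborhood whose internal connections determine its outcome, and the intervention tilts the distribution of these connections by their number. The construction guarantees overlap and gives simple inverse probability weights. However, it is applied to each neighborhood separately, and neighborhoods share edges.

We ask whether some random network has the tilted distribution on all neighborhoods at once. The answer is yes for independent edges, which covers the railway application of Chen et al. Their framework also allows dependent edges, and there the question does not appear to have been raised.

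We give three answers. First, when neighborhoods may have any sizes, we characterize the network distributions for which the intervention exists and show that they have almost no room for dependence. Second, when neighborhoods have a common size, we obtain a necessary and sufficient condition in latent type models. It shows that a nontrivial model admits the intervention in at most one direction. Third, we consider every rule that converts the observed distribution in a neighborhood into a counterfactual one. We bound the change that such a rule can make while remaining realizable, and the bound has the optimal order.

Earlier work has shown that contrasts between exposure levels can be poor guides to policy (Auerbach et al., 2024; Leung, 2024; Loomba and Eckles, 2025). Our results concern stochastic interventions, which seem to avoid this objection. Mathematically, we study a marginal problem (Vorob'ev, 1962; Kellerer, 1964). The closest result is that of Shalizi and Rinaldo (2013), who relate consistency of an exponential family across nested samples to independent increments of its sufficient statistic. Our first criterion is a version of theirs. Their theory does not cover sets of equal size, where all pairwise overlaps can agree although no joint distribution exists. Our second answer is related to the extendibility of ferromagnetic Curie–Weiss models (Liggett et al., 2007), with the added difficulty that the types are hidden behind random edges. The third adapts an idea from opinion pooling, where consistency under all marginalizations forces linearity (Aczél and Wagner, 1980; McConway, 1981). Here only subnetworks of one size are available, and we obtain a quantitative bound.

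The paper proceeds as follows. Section 2 defines implementability and gives its causal meaning. Section 3 characterizes it, and Section 4 studies other intervention rules. Section 5 gives a numerical illustration, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 A policy framework for edge interventions

### 2.1 Setup

Consider units $\mathcal N=\{1,\ldots,n\}$ and a random undirected network $A$ without self-connections. We condition on covariates and potential outcomes, and write $P$ for the distribution of $A$. For a set $S$ of units, let $A_S$ be the subnetwork on $S$ and $P_S$ its distribution. For a pair $f$ of units, $A_f$ is the edge indicator. We write $e(a)$ for the number of edges of $a$.

Each unit $i$ has an exclusion neighborhood $\mathcal N_i$ that contains $i$. We maintain the following assumption of Chen et al.

**Assumption 1** (Local interference). *The potential outcome $Y_i(a)$ depends on $a$ only through $a_{\mathcal N_i}$.*

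Fix $\lambda\in\mathbb R$ and put $z=\exp(\lambda)$. The treatment strategy $\delta$ of Chen et al. replaces $P_{\mathcal N_i}$ by $P^\lambda_{\mathcal N_i}$, where

$$
P_S^\lambda(a)=\frac{z^{e(a)}P_S(a)}{\sum_{a'}z^{e(a')}P_S(a')}. \tag{1}
$$

Their estimand is

$$
\theta^\delta=\frac1n\sum_{i=1}^n\sum_a Y_i(a)P^\lambda_{\mathcal N_i}(a),
$$

and $\theta^0$ denotes its value at $\lambda=0$. The average outcome produced by a network $a$ is $\bar Y(a)=n^{-1}\sum_iY_i(a)$.

### 2.2 Implementable strategies

**Definition 1.** *The strategy is implementable if there is a distribution $Q$ on networks with $Q_{\mathcal N_i}=P^\lambda_{\mathcal N_i}$ for every $i$.*

This is a weak requirement, since $Q$ may depend on the neighborhoods and need not belong to any model. We measure its failure by the *policy gap*

$$
\Gamma=\min_Q\frac1n\sum_{i=1}^n\mathrm{TV}\big(Q_{\mathcal N_i},P^\lambda_{\mathcal N_i}\big),
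$$

where TV is total variation distance. The usual duality for marginal problems gives $\Gamma$ a causal meaning.

**Proposition 1.** *Let $Y$ range over potential outcomes in $[0,1]$ that satisfy Assumption 1. Then*

$$
\Gamma=\max_Y\Big\{\theta^\delta-\max_a\bar Y(a)\Big\}.
$$

If $\Gamma=0$, then $\theta^\delta$ is the expected average outcome under one policy, whatever the outcomes are. If $\Gamma>0$, then for some outcomes it is larger than any network can deliver. Requiring each neighborhood to be minimal does not help, because an arbitrarily small perturbation makes $Y_i$ depend on every edge in $\mathcal N_i$.

## 3 Characterization of implementability

### 3.1 Neighborhoods of arbitrary sizes

For $v\notin S$, let $\deg(v,S)$ be the number of edges between $v$ and $S$. The distribution $P$ is *associated* if any two nondecreasing functions of $A$ have nonnegative covariance. This holds for exponential random graph models (ERGMs) with nonnegative coefficients on subgraph counts other than the edge count (Fortuin et al., 1971).

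**Theorem 1.** *(a) The strategy is implementable for every choice of neighborhoods if and only if*

$$
\mathbb E\{z^{\deg(v,S)}\mid A_S\}\ \text{is almost surely constant for all } S \text{ and } v\notin S. \tag{2}
$$

*In that case $Q=P^\lambda_{\mathcal N}$ implements it.*

*(b) If (2) holds for three distinct nonzero values of $\lambda$, the edges are pairwise independent.*

*(c) If $P$ is associated and $\lambda\ne0$, then (2) holds if and only if the edges are mutually independent.*

*(d) There is a strictly positive distribution on four units with dependent edges that satisfies (2) for every $\lambda$.*

Part (c) settles the question for attractive ERGMs. Part (d) shows that pairwise independence in (b) cannot be strengthened to mutual independence.

Failure is also typical when the neighborhoods are fixed in advance. Consider an ERGM on a given set of feasible pairs,

$$
P(a)\propto\exp\Big\{\sum_f\beta_fa_f+\eta\,g(a)\Big\},
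$$

where $\beta_f$ contains the covariate terms and $g$ is a statistic that induces dependence. For a feasible pair $f\subset\mathcal N_i$, let $b_i(f)$ be the expected change in $g$ from switching $f$ on. This expectation treats the other feasible pairs $f'$ as independent, with log odds $\beta_{f'}+\lambda\mathbf 1(f'\subset\mathcal N_i)$.

**Proposition 2.** *If $b_i(f)\ne b_j(f)$ for some feasible pair $f\subset\mathcal N_i\cap\mathcal N_j$, then the values of $\eta$ at which the strategy is implementable have no finite accumulation point.*

For example, let $g$ count triangles and let $\lambda\neq0$. The condition holds if $f$ forms a feasible triangle with some unit of $\mathcal N_i\setminus\mathcal N_j$ and with no unit of $\mathcal N_j\setminus\mathcal N_i$.

### 3.2 Neighborhoods of a common size

Chen et al. use neighborhoods of a common size $l$ in their numerical work. If the units are exchangeable, any two tilted distributions then agree on their overlap, so the preceding obstructions disappear. We study this case in the following model.

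**Assumption 2** (Latent types). *The types $\xi_1,\ldots,\xi_n$ are independent draws from a distribution $\pi$ with full support on a compact metric space. Given the types, edges are independent, and $A_{jk}=1$ with probability $W(\xi_j,\xi_k)$ for a continuous symmetric function $W$.*

Assumption 2 includes stochastic block models and latent space models. The types belong to the assignment mechanism, so they do not confound the outcomes. Define

$$
K(x,x')=\log\{1+(z-1)W(x,x')\}.
$$

The kernel $K$ is *conditionally positive semidefinite* if $\sum_{s,t}c_sc_tK(x_s,x_t)\ge0$ for all finite collections of types and all real $c_s$ with $\sum_sc_s=0$.

**Theorem 2.** *Under Assumption 2, the strategy is implementable for every $n$, every $l$ and all neighborhoods of size $l$ if and only if $K$ is conditionally positive semidefinite.*

The proof of sufficiency constructs the policy. It draws one random field for the whole population, redraws the types from a distribution determined by that field, and multiplies all conditional edge odds by $z$. Necessity excludes every other distribution on networks, including those that have no latent type structure.

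**Corollary 1.** *If $2W(x,x')<W(x,x)+W(x',x')$ for some two types, the condition in Theorem 2 fails for every $\lambda<0$. It holds for both a positive and a negative $\lambda$ if and only if $W$ is constant.*

Thus any homophily rules out the direction that removes edges, for some neighborhoods. The following theorem shows that the resulting gap can be as large as possible.

**Theorem 3.** *Suppose there are two equally likely types, with connection probability $p_{\rm in}$ within types and $p_{\rm out}$ between types. Let $\Gamma_l$ be the supremum of $\Gamma$ over $n$ and over neighborhoods of size $l$.*

*(a) If $\lambda(p_{\rm in}-p_{\rm out})\ge0$, then $\Gamma_l=0$ for every $l$.*

*(b) If $\lambda(p_{\rm in}-p_{\rm out})<0$, then $\Gamma_l\to1$ as $l\to\infty$.*

In case (b), the tilt requires nearly every neighborhood to split almost exactly evenly between the two communities. Heavily overlapping neighborhoods cannot all do so. By Proposition 1, there are outcomes in $[0,1]$ for which $\theta^\delta$ is close to one and $\bar Y(a)$ is close to zero for every network. This happens however small $|\lambda|$ and $|p_{\rm in}-p_{\rm out}|$ are.

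## 4 Other intervention rules

### 4.1 An impossibility theorem

Rule (1) has two useful features. It is computed from the distribution within the neighborhood alone, and its weights are at most $\exp\{|\lambda|\binom l2\}$ under every network model. We now consider all rules with these features.

Populations are finite subsets of a countably infinite set of units. For a distribution $\mu$ of a subnetwork, let $\mu^\otimes$ be the product of its edge marginals. For $0<\epsilon<1$, let $\mathcal C_\epsilon$ contain the strictly positive distributions with $\mu\ge\epsilon\mu^\otimes$. A smaller $\epsilon$ permits stronger dependence. The class is closed under taking subnetworks, and every strictly positive distribution belongs to it for all small $\epsilon$.

**Definition 2.** *A local rule of size $l$ assigns a distribution $\Phi_S(\mu)$ on subnetworks of $S$ to each set $S$ of $l$ units and each $\mu\in\mathcal C_\epsilon$ on $S$. It has overlap $\alpha>0$ if $\alpha\Phi_S(\mu)\le\mu$ for all $S$ and $\mu$.*

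The rule may depend on the identities and covariates of the units, and need not be continuous. Its *shift* is

$$
\sigma=\sup_{S,\mu,f}\big|\Phi_S(\mu)(A_f=1)-\mu(A_f=1)\big|.
$$

Definition 1 and Proposition 1 apply with $\Phi_{\mathcal N_i}(P_{\mathcal N_i})$ in place of $P^\lambda_{\mathcal N_i}$. Let $\bar\Gamma$ be the supremum of the policy gap over populations, distributions $P\in\mathcal C_\epsilon$ and neighborhoods of size $l$.

**Theorem 4.** *Let $l\ge3$.*

*(a) Every local rule with overlap $\alpha$ satisfies*

$$
\sigma\le12\,\bar\Gamma+3\epsilon/\alpha.
$$

*(b) For $\alpha\le1/2$, there is a local rule with overlap $\alpha$, $\bar\Gamma=0$ and $\sigma\ge c_l\min(1,\epsilon/\alpha)$, where $c_l>0$ depends only on $l$.*

*(c) Suppose a local rule is defined on all strictly positive distributions, has overlap $\alpha>0$ on them, and is implementable for all such distributions and all neighborhoods of size $l$. Then $\Phi_S(\mu)=\mu$ for every $S$ and $\mu$.*

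Parts (a) and (b) show that the largest implementable shift has order $\min(1,\epsilon/\alpha)$ for fixed $l$ and $\alpha\le 1/2$. Stronger dependence must be paid for with larger weights. Otherwise a fixed fraction of the shift can appear as a gain that no network attains. Part (c) shows that only the absence of intervention combines locality, model-free overlap and implementability. The restriction $l\ge3$ is necessary, because (1) is always implementable when every neighborhood is a single pair.

### 4.2 Two implementable alternatives

One can give up locality and use $Q=P^\lambda_{\mathcal N}$. This raises the edge coefficient of an ERGM by $\lambda$, so it multiplies the conditional odds of every edge by $z$.

Alternatively, one can give up the model-free overlap constant. Put $p_f=P(A_f=1)$ and $q_f=zp_f/(1-p_f+zp_f)$. For $\lambda>0$, add each absent edge independently with probability $(q_f-p_f)/(1-p_f)$. For $\lambda<0$, delete each present edge independently with probability $1-q_f/p_f$. This policy is local and multiplies the marginal odds of every edge by $z$.

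Both policies agree with (1) under independent edges. Under an ERGM on a set of feasible pairs, both stay within the support of $P$. Weighting $Y_i$ by $Q_{\mathcal N_i}(A_{\mathcal N_i})/P_{\mathcal N_i}(A_{\mathcal N_i})$ then gives an unbiased estimator of the policy's expected average outcome.

## 5 Numerical illustration

Take four units with feasible pairs $12$, $13$, $23$ and $14$, and the triangle model $P(a)\propto5^{a_{12}a_{13}a_{23}}$. Units 1 and 3 have neighborhood $\{1,2,3\}$ and outcome $a_{12}$. Units 2 and 4 have neighborhood $\{1,2,4\}$ and outcome $1-a_{12}$. Thus $\bar Y(a)=1/2$ for every network.

The tilted odds of edge $12$ are $z(1+2z+5z^2)/(1+z)^2$ in the first neighborhood and $2z$ in the second. The table evaluates these expressions at the intervention levels used by Chen et al.

| $z$ | $1/2$ | $2/3$ | $1$ | $3/2$ | $2$ |
|---|---|---|---|---|---|
| Probability of edge 12, tilting $\{1,2,3\}$ | 0.419 | 0.522 | 0.667 | 0.785 | 0.847 |
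| Probability of edge 12, tilting $\{1,2,4\}$ | 0.500 | 0.571 | 0.667 | 0.750 | 0.800 |
| $\theta^\delta-\theta^0$ | −0.040 | −0.025 | 0 | 0.018 | 0.024 |

The estimand increases across these levels, although connections only transfer outcomes between units. Independent copies of this population form a locally dependent model in the sense of Schweinberger and Handcock (2015). The weighting estimator of Chen et al. therefore converges to these values of $\theta^\delta$ as the number of copies grows.

## 6 Concluding remarks

With dependent edges, tilting each neighborhood evaluates different units under different policies. We have determined when these policies can be replaced by a single one, and shown that no nontrivial local rule with model-free overlap always allows this. The results concern the interpretation of $\theta^\delta$. They do not affect the estimators as estimators of that quantity, or any analysis with independent edges.

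Two questions remain open. The necessity proofs in Section 3.2 use large, heavily overlapping neighborhoods, and we do not characterize implementability for one fixed $l$ or for nearest-neighbor geometries. It would also be useful to extend Theorem 2 to models with both latent types and observed covariates.

# Supplementary Material

## S1 Proofs

### S1.1 Proof of Proposition 1

By the variational formula for total variation,

$$
\Gamma=\min_Q\max_Y\{\theta^\delta-\mathbb E_Q\bar Y(A)\}.
$$

The objective is bilinear, and both feasible sets are compact, convex and finite-dimensional. The minimax theorem allows us to exchange the two operations. Finally, $\max_Q\mathbb E_Q\bar Y(A)=\max_a\bar Y(a)$. ∎

### S1.2 Proof of Theorem 1

(a) The marginal of $P^\lambda_{S\cup\{v\}}$ on $S$ is proportional to

$$
z^{e(a)}P_S(a)\,\mathbb E\{z^{\deg(v,S)}\mid A_S=a\}.
$$

It equals $P_S^\lambda$ exactly when the last factor is almost surely constant. For necessity, give $v$ the neighborhood $S\cup\{v\}$ and give a unit of $S$ the neighborhood $S$. For sufficiency, start from $P^\lambda_{\mathcal N}$ and remove one unit at a time.

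(b) Let $f\subset S$ and $|S|\le3$. The function $z\mapsto\mathrm{cov}(A_f,z^{\deg(v,S)})$ is a polynomial of degree at most three. It vanishes at $z=1$ and at three other points, so it is zero. Differentiating at $z=1$ gives

$$
\mathrm{cov}\{A_f,\deg(v,S)\}=0.
$$

Apply this with $S=f$ to the three sides of a triangle. Any two of the three covariances between its sides sum to zero, so all three vanish. Hence adjacent edges are uncorrelated. For disjoint pairs $f$ and $\{u,v\}$, take $S=f\cup\{u\}$ to obtain $\mathrm{cov}(A_f,A_{uv})=0$. Uncorrelated binary variables are independent.

(c) Independence implies (2). Conversely, take distinct pairs $f,f'$, choose $v\in f'\setminus f$, and put $S=(f\cup f')\setminus\{v\}$. For a small $c>0$, the function $\mathrm{sign}(\lambda)z^{\deg(v,S)}-cA_{f'}$ is nondecreasing. By (2) and association,

$$
0=\mathrm{cov}\{A_f,\mathrm{sign}(\lambda)z^{\deg(v,S)}\}\ge c\,\mathrm{cov}(A_f,A_{f'})\ge0.
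$$

Associated variables that are pairwise uncorrelated are mutually independent (Newman and Wright, 1981).

(d) If $a$ is a path visiting $v_1,v_2,v_3,v_4$ in this order, let $c(a)$ be the sign of this permutation. Otherwise let $c(a)=0$. This is well defined because reversing four elements is an even permutation. Put $P(a)=2^{-6}\{1+c(a)/2\}$.

Fix a unit $v$. Pair the path $(v,x,y,w)$ with $(v,w,y,x)$, and the path $(x,v,y,w)$ with $(x,v,w,y)$. Paired paths have opposite signs, the same degree at $v$, and the same subnetwork on the other units. Thus $P$ is a distribution, and this degree and this subnetwork have the same joint distribution as under independent fair edges. This proves (2) for $|S|=3$. Every subnetwork on three units is uniform, which proves (2) for smaller $S$. The edges are dependent because each is fair and $P$ is not uniform. ∎

### S1.3 Proof of Proposition 2

Let $\mathbb E_i$ denote the product expectation in the definition of $b_i(f)$. Write $A^{f+}$ and $A^{f-}$ for the network with $f$ switched on and off. Under $P^\lambda_{\mathcal N_i}$, the log odds of $A_f$ equal

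$$
\beta_f+\lambda+\log\mathbb E_i\exp\{\eta g(A^{f+})\}-\log\mathbb E_i\exp\{\eta g(A^{f-})\}.
$$

This is real analytic in $\eta$, with derivative $b_i(f)$ at zero. Implementability requires the expressions for $i$ and $j$ to agree. Their difference is a nonzero real analytic function, so its zeros have no finite accumulation point. ∎

### S1.4 Proof of Theorem 2

Put $W_\lambda=zW/\{1+(z-1)W\}$. For $b\in\{0,1\}$,

$$
z^bW^b(1-W)^{1-b}=\exp(K)\,W_\lambda^b(1-W_\lambda)^{1-b}.
$$

Hence, for $|S|=l$, we can generate $P_S^\lambda$ by drawing the types from

$$
\text{constant}\times\exp\Big\{\sum_{j<k}K(x_j,x_k)\Big\}\prod_{j=1}^l\pi(dx_j) \tag{S1}
$$

and then drawing independent edges with probabilities $W_\lambda$.

**Sufficiency.** We use the Gaussian integral representation familiar from mean-field models. Fix a type $x_0$. The kernel

$$
K_0(x,x')=K(x,x')-K(x,x_0)-K(x',x_0)+K(x_0,x_0)
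$$

is continuous and positive semidefinite. Let $G$ be a jointly measurable centered Gaussian field with this covariance, and put

$$
H(x)=\exp\{G(x)+(l-1)K(x,x_0)-K_0(x,x)/2\}.
$$

The Gaussian moment generating function shows that the density in (S1) is proportional to $\mathbb E\prod_{j=1}^lH(x_j)$.

Reweight the distribution of $G$ by $(\int H\,d\pi)^l$, which has a finite mean. Given $G$, draw all $n$ types independently with density proportional to $H$ relative to $\pi$. Then draw independent edges with probabilities $W_\lambda$. Any $l$ of the types have distribution (S1), so this network has marginal $P^\lambda_S$ on every set of size $l$.

**Necessity.** Suppose the strategy is always implementable.

*Step 1: a positivity condition.* We use a reflection positivity argument, as in Lovász and Szegedy (2006). Take a set $R$ and ordered sets $U_1,\ldots,U_M$ of size $k$, all disjoint. For each $a<b$, add a unit $w_{ab}$ with neighborhood $R\cup U_a\cup U_b\cup\{w_{ab}\}$. Thus $l=|R|+2k+1$. Give each remaining unit one of these neighborhoods that contains it.

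Let $g\ge0$ be a function of $A_R$, and let $F(U)$ be a function of the subnetwork on $R\cup U$. An implementing distribution satisfies

$$
\mathbb E_Q\Big[g\Big\{\sum_aF(U_a)\Big\}^2\Big]\ge0.
$$

The $M$ diagonal terms are bounded. By exchangeability, the $M(M-1)$ other terms all equal the expectation of $gF(U)F(U')$ under the tilted distribution on $R\cup U\cup U'\cup\{w\}$. Letting $M\to\infty$ shows that this expectation is nonnegative.

We can absorb $z^{e(A_R)}$ into $g$, and $z^{e(A_{R\cup U})-e(A_R)}$ into $F(U)$. The remaining tilt involves only the edges between $U$ and $U'$ and the edges at $w$. Integrate out these edges and condition on $\xi_w=y$. Define

$$
N(y)=\int\exp\{K(x,y)\}\pi(dx),\qquad \pi_y(dx)=\frac{\exp\{K(x,y)\}}{N(y)}\pi(dx).
$$

For all $g\ge0$ and all $F$, we obtain

$$
\int N(y)^{l-1}I(y)\,\pi(dy)\ge0,\qquad
I(y)=\mathbb E_y\Big[gF(U)F(U')\exp\Big\{\sum_{v\in U,\,v'\in U'}K(\xi_v,\xi_{v'})\Big\}\Big]. \tag{S2}
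$$

Here $\mathbb E_y$ refers to the latent type model with kernel $W$ and type distribution $\pi_y$. Note that $\pi_y\ge\exp(-|\lambda|)\pi$.

*Step 2: a negative direction.* Suppose $K$ is not conditionally positive semidefinite. By scaling and rational approximation, there are types $x_1,\ldots,x_h$ and rational probability vectors $u,u'$ with $(u-u')^\top\mathbf K(u-u')<0$, where $\mathbf K=(K(x_s,x_t))$. Put

$$
\kappa=u^\top\mathbf Ku,\qquad\kappa'=u'^\top\mathbf Ku',\qquad
\Lambda=u^\top\mathbf Ku'-(\kappa+\kappa')/2>0.
$$

Choose $\varepsilon>0$ so that values of $W$ within $10\varepsilon$ of each other give values of $K$ within $\Lambda/4$ of each other. We will construct $g$ and $F$ with $I(y)<0$ for all $y$.

*Step 3: recognizing types from edges.* We use a version of the similarity distance of Lovász and Szegedy (2010). Put

$$
D_{x,x'}=W(x,\cdot)-W(x',\cdot),\qquad d(x,x')=\|D_{x,x'}\|_\infty.
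$$

Let $T_y$ be the integral operator with kernel $W$ on $L^2(\pi_y)$, and define

$$
\Delta_y(x,x')=\|T_yD_{x,x'}\|^2_{L^2(\pi_y)}\le d(x,x')^2.
$$

The function $D_{x,x'}$ is a uniform limit of functions in the range of $T_y$, as is seen by averaging $W$ over small balls around $x$ and $x'$. Since $T_y$ is self-adjoint, $\Delta_y(x,x')=0$ implies that $D_{x,x'}$ is orthogonal to itself. Continuity and full support then give $d(x,x')=0$.

Both $\Delta_y(x,x')$ and $d(x,x')$ are continuous in $(x,x',y)$. By compactness, there is $\tau\in(0,\varepsilon^2]$ such that $\Delta_y\le2\tau$ implies $d\le\varepsilon$. Put $\rho=(\tau/2)^{1/2}$. Compactness and full support also give $c_0>0$ such that every $d$-ball of radius $\rho/2$ has $\pi_y$-probability at least $c_0$ for every $y$.

Let $R$ consist of anchors $r_1,\ldots,r_h$ and three further sets $R_1,R_2,R_3$, each of size $m$. For a unit $v\in R_2\cup R_3\cup U\cup U'$, let $\hat\Delta(v,s)$ be the average of

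$$
(A_{va}-A_{r_sa})A_{ab}A_{bc}(A_{vc}-A_{r_sc})
$$

over distinct $a,b,c\in R_1$. Its conditional mean given $\xi_v$ and $\xi_{r_s}$ is $\Delta_y(\xi_v,\xi_{r_s})$. Say that $v$ *matches* $s$ if $\hat\Delta(v,s)\le\tau$.

Generate the edges from the types and independent uniform variables. Given $\xi_v$ and $\xi_{r_s}$, the statistic depends on $O(m)$ independent variables with influence $O(1/m)$ and on $O(m^2)$ with influence $O(1/m^2)$. The bounded differences inequality and a union bound show that all the estimates are within $\tau/2$ of their conditional means with probability $1-o(1)$. Here and below, $o(1)$ refers to $m\to\infty$ with $k$ fixed, uniformly in $y$. On this event,

$$
d(\xi_v,\xi_{r_s})\le\rho\ \Longrightarrow\ v\text{ matches }s\ \Longrightarrow\ d(\xi_v,\xi_{r_s})\le\varepsilon. \tag{S3}
$$

Let $\hat W_{st}$ be the edge density between the units of $R_2$ that match $s$ and the units of $R_3$ that match $t$, or zero if either set is empty. With probability $1-o(1)$, each such set has at least $c_0m/2$ units. The edges between $R_2$ and $R_3$ were not used for matching. By (S3) and Hoeffding's inequality, with probability $1-o(1)$,

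$$
|\hat W_{st}-W(\xi_{r_s},\xi_{r_t})|\le3\varepsilon\quad\text{for all }s,t. \tag{S4}
$$

*Step 4: the contradiction.* Take $k$ divisible by the denominators of $u$ and $u'$. Fix two sequences of $k$ labels in $\{1,\ldots,h\}$, with frequencies $u$ and $u'$. Let $B(U)$ indicate that the units of $U$ match the first sequence, position by position. Define $B'(U)$ in the same way for the second sequence. Set

$$
g=\mathbf 1\big\{|\hat W_{st}-W(x_s,x_t)|\le5\varepsilon\text{ for all }s,t\big\},
$$

$$
F(U)=\exp(-k^2\kappa/2)B(U)-\exp(-k^2\kappa'/2)B'(U).
$$

Suppose (S3) and (S4) hold and $g=1$. If $v$ matches $s$ and $v'$ matches $t$, then

$$
|W(\xi_v,\xi_{v'})-W(x_s,x_t)|\le2\varepsilon+3\varepsilon+5\varepsilon.
$$

Thus $K(\xi_v,\xi_{v'})$ is within $\Lambda/4$ of $K(x_s,x_t)$. When $F(U)F(U')$ is expanded, each of its two positive terms contributes at most $\exp(k^2\Lambda/4)$ to the integrand of $I(y)$. The term containing $B(U)B'(U')$ contributes at most $-\exp(3k^2\Lambda/4)$ whenever both indicators equal one. The remaining term is nonpositive.

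With probability at least $c_0^{h+2k}$, three things happen together: each anchor $r_s$ has a type within $\rho/2$ of $x_s$; the units of $U$ have types within $\rho/2$ of those prescribed by the first sequence; and the same holds for $U'$ and the second sequence. Together with (S3) and (S4), these imply $g=B(U)=B'(U')=1$. The integrand is bounded for fixed $k$, so

$$
I(y)\le2\exp(k^2\Lambda/4)-c_0^{h+2k}\exp(3k^2\Lambda/4)+o(1).
$$

Choose $k$ large and then $m$ large. The right side is negative for every $y$, which contradicts (S2). ∎

### S1.5 Proof of Corollary 1

Put $t=z-1$. Conditional positive semidefiniteness at two types, followed by the arithmetic–geometric mean inequality, gives

$$
1+tW(x,x')\le\big[\{1+tW(x,x)\}\{1+tW(x',x')\}\big]^{1/2}\le1+t\,\frac{W(x,x)+W(x',x')}2.
$$

For $t<0$ this proves the first claim. If the display holds for both a positive and a negative $t$, its two ends must be equal. Equality in the second inequality gives $W(x,x)=W(x',x')$, and then $W(x,x')$ has the same value. Hence $W$ is constant. The converse is immediate. ∎

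### S1.6 Proof of Theorem 3

Put

$$
\beta=\log\{1+(z-1)p_{\rm out}\}-\log\{1+(z-1)p_{\rm in}\}.
$$

In case (a), $\beta\le0$, so $K$ is conditionally positive semidefinite and Theorem 2 applies.

In case (b), $\beta>0$. By (S1), the probability of having $j$ units of the first type is proportional to

$$
\binom lj\exp\{-\beta(j-l/2)^2\}.
$$

The binomial coefficient is largest at the center, so $j-l/2$ is bounded in probability as $l\to\infty$. Given $j$, the types are arranged uniformly. Edges then have probabilities $p$ within types and $p'$ between types, where $p\ne p'$ are the two values of $W_\lambda$.

Put $k=l-1$ and $r=\lfloor k/2\rfloor$, and take $N$ units called hubs. For each ordered tuple $(v_1,\ldots,v_k)$ of distinct hubs, add a unit whose neighborhood consists of itself and these hubs. The hubs have zero outcomes and arbitrary neighborhoods of size $l$.

We now define the outcome of the unit attached to a tuple. Put $J_1=1$. For $t\ge2$, let $J_t$ indicate that the fraction of $u\in\{v_2,\ldots,v_r\}\setminus\{v_t\}$ with $A_{v_1u}\ne A_{v_tu}$ is at most

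$$
p(1-p)+p'(1-p')+(p-p')^2/2.
$$

Put $S_1=\sum_{t\le r}J_t$ and $S_2=\sum_{t>r}J_t$. The outcome is

$$
Y=\mathbf 1\big\{|S_1-r/2|\le r/4,\ |S_1+S_2-k/2|\le k^{1/4}\big\}.
$$

Under the tilted distribution, the proportion of either type among $v_1,\ldots,v_r$ tends to $1/2$ in probability. The conditional mean of the disagreement fraction therefore tends to $p(1-p)+p'(1-p')$ if $v_t$ has the type of $v_1$. Otherwise it is larger by $(p-p')^2$. By Hoeffding's inequality and a union bound, with probability tending to one every $J_t$ indicates whether $v_t$ has the type of $v_1$. Hence the tilted expectation of $Y$ tends to one.

Next fix any network and choose the tuple uniformly. Given $v_1,\ldots,v_r$, the value of $S_1$ is fixed, and each later $J_t$ is the same fixed function of $v_t$. Thus $S_2$ is hypergeometric with $k-r$ draws, and is within total variation $k^2/N$ of a binomial variable.

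For large $k$, the event $Y=1$ restricts $S_2$ to at most $2k^{1/4}+1$ values, all in $[(k-r)/5,\,4(k-r)/5]$. Each such value has binomial probability $O(k^{-1/2})$, whatever the success probability. Consequently,

$$
\max_a\bar Y(a)\le O(k^{-1/4})+k^2/N.
$$

The hubs form a vanishing fraction of the population as $N\to\infty$. Letting $N\to\infty$ and then $l\to\infty$, Proposition 1 gives $\Gamma_l\to1$. ∎

### S1.7 Proof of Theorem 4

**(a)** We first show that the new probability of an edge is nearly determined by its old probability. Let $f\subset S\cap S'$, and suppose $\mu$ on $S$ and $\mu'$ on $S'$ give $A_f$ the same distribution. We claim that

$$
|\Phi_S(\mu)(A_f=1)-\Phi_{S'}(\mu')(A_f=1)|\le4\bar\Gamma. \tag{S5}
$$

Choose a set $S''$ of size $l$ that meets $S\cup S'$ exactly in $f$. Extend $\mu$ to the population $S\cup S''$ by independent fair edges. The extension belongs to $\mathcal C_\epsilon$, and its marginal $\mu''$ on $S''$ depends only on the distribution of $A_f$.

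Give the neighborhood $S$ to the units of $S\setminus f$ and to one endpoint of $f$. Give $S''$ to the others. Each neighborhood is used by half of the population, so the triangle inequality gives

$$
|\Phi_S(\mu)(A_f=1)-\Phi_{S''}(\mu'')(A_f=1)|\le2\bar\Gamma.
$$

The same argument applies to $\mu'$ with the same $\mu''$, which proves (S5).

Now fix $S$, $\mu$ and $f$. Let $B$ be whichever of $A_f$ and $1-A_f$ has mean $p\le1/2$. The *change* in a variable is its mean under the output of the rule minus its mean under the input. Let $x$ be the change in $B$ for the input $\mu$.

Complete $f$ to a triangle $f,f',f''$ in $S$. Define two distributions as follows, with all unspecified edges independent and fair.

- Under $\nu_1$, the variable $B$ has mean $p$ and $A_{f'}=B$.
- Under $\nu_2$, the events $\{B=1\}$ and $\{A_{f'}=1\}$ are disjoint and each has probability $p$. If $p<1/2$, also $A_{f''}=B+A_{f'}$.

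For $j=1,2$, put $\mu_j=(1-\epsilon)\nu_j+\epsilon\nu_j^\otimes$. These distributions belong to $\mathcal C_\epsilon$ and have the same edge marginals as $\nu_j$. By overlap, a relation that holds surely under $\nu_j$ fails with probability at most $\epsilon/\alpha$ under $\Phi_S(\mu_j)$.

Let $x_j$ and $x_j'$ be the changes in $B$ and $A_{f'}$ for the input $\mu_j$. By (S5),

$$
|x_1-x|\le4\bar\Gamma,\qquad|x_2-x|\le4\bar\Gamma,\qquad|x_2'-x_1'|\le4\bar\Gamma.
$$

The relation $A_{f'}=B$ gives $|x_1'-x_1|\le\epsilon/\alpha$. If $p<1/2$, the variable $B+A_{f'}-A_{f''}$ is bounded by two in absolute value and vanishes under $\nu_2$. The change in $A_{f''}$ is at most $\sigma$ in absolute value, so

$$
|x_2+x_2'|\le\sigma+2\epsilon/\alpha.
$$

For $p=1/2$, the same bound follows from the relation $B+A_{f'}=1$. Combining these inequalities gives

$$
2|x|\le\sigma+12\bar\Gamma+3\epsilon/\alpha.
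$$

Taking the supremum over $S$, $\mu$ and $f$ proves (a).

**(b)** Put $m=\binom l2$ and $s=\min\{1,2^{-m-1}\epsilon/\alpha\}$. Let $\tilde\mu$ be the product distribution whose edge odds are twice those of $\mu^\otimes$, and define

$$
\Phi_S(\mu)=(1-s)\mu+s\tilde\mu.
$$

The distribution $(1-s)P+s\tilde P$ implements this rule. Since $\tilde\mu\le2^m\mu^\otimes\le2^m\mu/\epsilon$, the weights are at most $1+1/(2\alpha)\le1/\alpha$. For fair edges, the change in each edge probability is $s/6$. This proves (b).

**(c)** Part (a) applies for every $\epsilon$, with $\bar\Gamma=0$. Letting $\epsilon\to0$ shows that the rule preserves the probability of each single edge. We finish by encoding the occurrence of a given subnetwork in a single edge.

Fix a strictly positive $\mu$ on $S$ and a subnetwork $a$ on $S$. Call three of the units $1,2,3$, and add a new unit $v$. For $j=1,2,3$, put

$$
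S_j=(S\setminus\{j\})\cup\{v\},\qquad X_j=\mathbf 1(A_{S\setminus\{j\}}=a_{S\setminus\{j\}}).
$$

Every pair omits one of $1,2,3$, so $X_1X_2X_3=\mathbf 1(A_S=a)$. Consider the relations

$$
A_{v2}=X_1,\qquad A_{v1}=A_{v2}X_3,\qquad A_{v3}=A_{v1}X_2. \tag{S6}
$$

They involve only edges within $S_1$, $S_3$ and $S_2$, respectively. Together they imply $A_{v3}=\mathbf 1(A_S=a)$.

Draw $A_S$ from $\mu$. With probability $1-t$, set the edges at $v$ according to (S6), with any remaining edges at $v$ absent. With probability $t$, make all edges at $v$ independent and fair. For $0<t<1$, the resulting distribution $P$ is strictly positive and has $P_S=\mu$.

Give units $2$, $3$ and $v$ the neighborhoods $S_1$, $S_2$ and $S_3$, respectively, and give $S$ to all other units. Let $Q$ implement the rule. By overlap, each relation in (S6) fails under $Q$ with probability at most $t/\alpha$. Therefore

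$$
|\Phi_S(\mu)(a)-Q(A_{v3}=1)|\le3t/\alpha.
$$

Single-edge probabilities are preserved, so $Q(A_{v3}=1)=P(A_{v3}=1)$, and this is within $t$ of $\mu(a)$. Letting $t\to0$ gives $\Phi_S(\mu)(a)=\mu(a)$. ∎
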